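# Limits of Closed-Form Solutions for the Cross-Entropy between Probabilistic Context-Free Grammars and Deterministic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cross-entropy between a probabilistic context-free grammar $G$ with finite expected derivation lengths and a deterministic probabilistic automaton with $n$ states. As a function of the rule probabilities, it is algebraic of degree at most $2^{|G|n^2}$. We show that the exponent is optimal up to a constant factor, even for one fixed unambiguous grammar. In our examples, every exact formula requires roots of polynomials of degree $2^{\Omega(|G|n^2)}$, even if it may use radicals, logarithms, exponentials and integrals. For tree-adjoining grammars we obtain $n^4$ in place of $n^2$. Among the deterministic automata that give every sentence positive probability, we also characterize those that admit a closed form for all grammars without empty rules.

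## 1 Introduction

Finite-state language models are often used in place of probabilistic context-free grammars (PCFGs), since they are cheaper to apply. The resulting loss can be measured by the Kullback-Leibler (KL) distance. When several models are compared against one grammar, the cross-entropy serves equally well.

For $n$-gram models, the statistics that determine the cross-entropy are obtained from linear equations (Stolcke and Segal, 1994). A solution for any deterministic probabilistic finite automaton (PFA) was given by (Nederhof and Satta, 2004), who describe it as a closed form. They intersect the grammar with the automaton, following (Bar-Hillel et al., 1964), and write the cross-entropy in terms of the outside values of the resulting grammar.

These outside values solve a linear system. Its coefficients, however, contain the inside values of the intersection, which satisfy nonlinear equations. Later work has treated such equations numerically (Nederhof and Satta, 2008). For the grammars considered here, they can be solved to any given number of bits in polynomial time (Etessami et al., 2013). It is also known from small examples that probabilities associated with a PCFG need not be expressible by radicals (Etessami and Yannakakis, 2009; Primožič et al., 2022).

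This leaves two questions about exact solutions. The first concerns size. With $n$ states, the intersection has $n^2$ unknowns for each nonterminal, although over a fixed alphabet the automaton has only $O(n)$ transitions. One might hope to manage with far fewer unknowns, or with a sequence of equations of moderate degree. For a related quantity there is indeed a saving. The shortest string in a nonempty intersection with a fixed context-free language has length $2^{O(n^2/\log n)}$, which is less than the count of nonterminals suggests (Pierre, 1992).

We show that there is no such saving for the cross-entropy, viewed as a function of the rule probabilities. We construct unambiguous grammars $G_m$ of size $O(m)$ and deterministic PFAs $M_n$ with $n+2$ states, over a fixed alphabet. Any formula for their cross-entropy or KL distance requires a root of a polynomial of degree at least $2^{mn^2}$. It follows that a non-singular system of quadratic equations for the cross-entropy needs $mn^2$ unknowns, so the intersection is optimal in this respect. We know of no earlier degree bound that is exponential in $n^2$ for a fixed grammar. The construction also gives the bound $2^{mn^4}$ for tree-adjoining grammars, an extension that Nederhof and Satta propose in their conclusions.

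The second question is which automata, besides $n$-gram models, avoid the difficulty. We answer it for deterministic PFAs that give every sentence positive probability, and for grammars without empty rules. If the next-symbol distribution depends only on a bounded prefix and a bounded suffix of the history, the cross-entropy is always a rational function. For every other such automaton, grammars with three nonterminals already require roots of unbounded degree.

Section 2 fixes notation, and Section 3 defines closed forms. The upper bound is derived in Section 4. Section 5 presents the matrix equations on which the lower bounds of Section 6 rest. The characterization of automata follows in Section 7, and Section 8 contains final remarks.

## 2 Preliminaries

We write a context-free grammar as $G=(\Sigma,N,S,R)$. Its size is $|G|=\sum_{A\to\alpha}(1+|\alpha|)$. An assignment $p$ of probabilities to rules is *proper* if the probabilities of the rules for each nonterminal sum to one. The probability $p(d)$ of a left-most derivation $d$ is the product of the probabilities of its rules. The expectation matrix is given by
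$$\mu_{AB}=\sum_{A\to\alpha}p(A\to\alpha)\,|\alpha|_B ,$$
where $|\alpha|_B$ counts the occurrences of $B$ in $\alpha$.

Let $\Theta$ be the set of positive proper assignments for which $\mu$ has spectral radius below one. Under such an assignment, derivations from every nonterminal terminate with probability one and have finite expected length (Booth and Thompson, 1973). We consider only grammars for which $\Theta$ is nonempty. If one rule is omitted for each nonterminal, the remaining probabilities form a vector $z$ of free coordinates, in which $\Theta$ is open. We let $K=\mathbb C(z)$.

The set $\Theta$ is connected. To see this, consider the convex set of positive vectors $c$, indexed by rules, that satisfy
$$\sum_{A\to\alpha}c(A\to\alpha)=1+\sum_{B\to\beta}c(B\to\beta)\,|\beta|_A\qquad(A\in N).$$
Taking relative frequencies maps this set onto $\Theta$, since the equation $x=\mathbf 1+x\mu$ has a positive solution exactly when $\mu$ has spectral radius below one. Quotients of analytic functions on $\Theta$ therefore form a field.

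A deterministic PFA $M$ has an initial state $q_0$, a set of final states, and at most one transition for each state and terminal. Transitions have positive probabilities. For an accepted string $w$, the product of these along its path is $p_M(w)$, and we require $\sum_w p_M(w)=1$. Assuming $L(G)\subseteq L(M)$, the cross-entropy and KL distance are
$$H(G\|M)=\sum_w p(w)\log\frac1{p_M(w)},\qquad D(G\|M)=\sum_w p(w)\log\frac{p(w)}{p_M(w)} .$$
Here $p(w)$ is the total probability of the derivations of $w$, and logarithms have base 2. We keep $M$ fixed and regard both quantities as functions of $z\in\Theta$.

Expected rule frequencies are obtained by inverting $I-\mu$, so they are rational functions of $z$. The same holds for the expected sentence length $\mathrm{EWL}$. If $G$ is unambiguous, $H(G\|M)-D(G\|M)$ is the sum over all rules $\pi$ of the expected frequency of $\pi$ times $\log(1/p(\pi))$ (Nederhof and Satta, 2004, Section 4).

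## 3 Closed forms and Galois groups

We adopt a generous notion of formula. A function has a *closed form of order $b$* if, on some nonempty connected open set, it belongs to the last member of a chain $K=K_0\subseteq\cdots\subseteq K_\ell$ of fields of meromorphic functions. At each step $K_{i+1}=K_i(\theta)$, where one of the following holds.

1. All $\partial\theta/\partial z_j$ lie in $K_i$.
2. All $\theta^{-1}\partial\theta/\partial z_j$ lie in $K_i$.
3. $\theta$ is algebraic of degree at most $b$ over $K_i$.

Each $K_i$ is closed under differentiation. Order 1 already allows arbitrary constants, linear systems of any size, radicals, logarithms, exponentials and integrals. There is no limit on the length of a formula.

For $f$ algebraic over a field $F$, let $\mathrm{Gal}(f/F)$ be the Galois group of its minimal polynomial. It is unchanged when indeterminates are adjoined to $F$. A group *involves* another group if the latter is a quotient of one of its subgroups.

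For $r\ge5$ the alternating group $\mathrm{Alt}_r$ is simple. Hence the finite groups that do not involve it are closed under subgroups, quotients and extensions. Also, if $\mathrm{Gal}(f/F)$ involves $\mathrm{Alt}_r$, then $f$ has degree at least $r$.

We need three classical facts. The first belongs to Liouville's theory of solvability in finite terms; see (Khovanskii, 2014).

**Lemma 1.** *Let $f$ be algebraic over $K$ and let $r\ge5$. If $f$ has a closed form of order $b<r$, then $\mathrm{Gal}(f/K)$ does not involve $\mathrm{Alt}_r$.*

*Proof.* We prove this for $\mathrm{Gal}(f/K_i)$ by descending induction. For $i=\ell$ the group is trivial. A step with $\theta$ transcendental over $K_i$ leaves the group unchanged.

Suppose $\theta$ has finite degree $g$. In case 1, $\theta-\mathrm{Tr}(\theta)/g$ has zero derivatives, so $\theta\in K_i$. In case 2, $\theta^g/\mathrm{Norm}(\theta)$ has zero derivatives, so $\theta^g\in K_i$. Thus the normal closure $L$ of $K_{i+1}$ over $K_i$ has a group that is cyclic or acts faithfully on at most $b$ points. This group does not involve $\mathrm{Alt}_r$.

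By induction, neither does $\mathrm{Gal}(f/L)$. Since $L$ is normal, each conjugate of $f$ over $K_i$ has an isomorphic group over $L$. Adjoin all these conjugates to $L$. The group of the resulting field over $L$ embeds in the product of their groups, so its group over $K_i$ does not involve $\mathrm{Alt}_r$. The group $\mathrm{Gal}(f/K_i)$ is a quotient of it. ∎

The second fact allows us to pass to limits.

**Lemma 2.** *Let $O\supseteq\mathbb C$ be a discrete valuation ring with fraction field $F$ and residue field $k$. Let $f\in O[[t]]$ be algebraic over $F(t)$. Then its reduction $\bar f\in k[[t]]$ is algebraic over $k(t)$, and $\mathrm{Gal}(f/F(t))$ involves $\mathrm{Gal}(\bar f/k(t))$.*

*Proof.* The least valuation of a coefficient defines a valuation on $O[[t]]$, and hence on $F(t,f)$. Its restriction to $F(t)$ has residue field $k(t)$, and the residue of $f$ is $\bar f$. Extend the valuation to the normal closure. The residue extension is finite and normal, and its Galois group is a quotient of the decomposition group (Serre, 1979, Chapter I, §7). ∎

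The third fact concerns the equation
$$\xi=u+\xi^r. \tag{1}$$
Its Galois group over $\mathbb C(u)$ is the symmetric group $\mathrm{Sym}_r$. Indeed, $\xi-\xi^r$ has simple critical points with distinct critical values, so the group is transitive and generated by transpositions (Serre, 1992, Section 4.4).

## 4 Inside values

Let $M$ have $n$ states. For a string $w$, let $T_w$ be the matrix whose entry $(s,s')$ is 1 if $w$ leads from $s$ to $s'$, and 0 otherwise. Define
$$X_A=\sum_{d,w:\ A\overset{d}{\Rightarrow}w}p(d)\,T_w .$$
The entries of $X_A$ are the inside values of the nonterminals $(s,A,s')$ of the intersection. Put $X_a=T_a$ for terminals, and let $X_\alpha$ be the product of the matrices of the symbols in $\alpha$. Then
$$X_A=\sum_{A\to\alpha}p(A\to\alpha)\,X_\alpha\qquad(A\in N). \tag{2}$$
We abbreviate this system to $X=P(X)$.

Take as norm the largest absolute row sum. By determinism, all $T_w$ and $X_A$ have norm at most one. The derivative of $P$ therefore satisfies
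$$\|(P'(X)\Delta)_A\|\le\sum_B\mu_{AB}\,\|\Delta_B\| .$$
It follows that $I-P'(X)$ is invertible throughout $\Theta$. In other words, $X$ is a *non-singular* solution of (2).

The solution is continuous in $z$, because the $p(d)$ are continuous, nonnegative and sum to one. By the implicit function theorem it is analytic.

A non-singular solution of a square polynomial system over $K$ is isolated, and hence algebraic over $K$. Its conjugates are non-singular solutions as well. By Bézout's inequality, their number is at most the product of the degrees of the equations. For (2) this product is at most $2^{|G|n^2}$.

Now obtain $C_w$ from $T_w$ by replacing each 1 with the negative logarithm of the probability of the corresponding path. Then $C_{vw}=C_vT_w+T_vC_w$. Define $C_A$ from the $C_w$ in the way $X_A$ was defined from the $T_w$. The sums converge because expected lengths are finite. The tuple $C$ of these matrices satisfies
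$$C=P'(X)\,C+P_0(X),$$
where the polynomial map $P_0$ collects the contributions of the terminals in the rules. So the entries of $C$ lie in $K(X)$. The cross-entropy is the sum of the entries $(q_0,s)$ of $C_S$ with $s$ final. This gives our upper bound.

**Proposition 1.** *For a deterministic PFA $M$ with $n$ states and $L(G)\subseteq L(M)$, the function $H(G\|M)$ on $\Theta$ lies in $K(X)$. Its degree over $K$ is at most $2^{|G|n^2}$.*

## 5 Entrywise squaring

To approach this bound, we would like a constant number of nonterminals to perform $n^2$ successive squarings. The obstacle is that (2) offers only matrix products, which mix the entries.

We start from an idea of (Strassen, 1987): after rescaling by powers with quadratic exponents, a matrix product degenerates into many independent scalar products. Two further steps are needed here. The entries must be rearranged so that each is multiplied by itself. Also, all scaling and rearranging must be done by a number of terms that does not grow with $n$.

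In this section $n\ge2$, and rows and columns are numbered $0,\dots,n-1$. Let $\eta$ be an indeterminate, and let $O\subset\mathbb C(\eta)$ be the ring of rational functions without a pole at $\eta=0$. We encode an array $x$ by the matrix $\langle x\rangle$ with entries
$$\langle x\rangle_{ij}=\eta^{-2ij}x_{ij}.$$

Let $U$ have ones at the positions $(i,i+1)$, and let $W$ have a single one at $(n-1,0)$. Their other entries are zero. We write $U'$ and $W'$ for their transposes. The matrix $E=W'W$ has a single one at $(0,0)$.

Consider the following eight equations in eight unknown matrices:
$$\begin{aligned}
\Lambda_c&=E+\eta^{c}\,U'\Lambda_cU &&(c=2,\ -2,\ 2n-2),\\
Q_c&=E+\eta^{c+1}\,U'\Lambda_2Q_cU &&(c=0,\ 2n,\ -2n),\\
J&=E+U'J,\\
V&=J+\Lambda_{-2}VU.
\end{aligned}\tag{3}$$
The unknowns are kept distinct even if two subscripts have the same value. Each right-hand side is affine in its own unknown, with nilpotent linear part. Solving the equations in order gives
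$$\Lambda_c=\mathrm{diag}(\eta^{ci}),\qquad Q_c=\mathrm{diag}(\eta^{i^2+ci}),\qquad V=\langle\mathbf 1\rangle,$$
where $\mathbf 1$ is the array of ones. The matrix $J$ has ones in column 0 and zeros elsewhere.

We define a bilinear operation by
$$A\star B=Q_0AQ_0BQ_0+\eta^{n^2}Q_{-2n}AQ_{2n}BQ_{-2n}.$$
Adding up exponents shows that $\langle x\rangle\star\langle y\rangle=\langle v\rangle$, where
$$v_{ij}=\sum_{k=0}^{n-1}\Big(\eta^{(k-i-j)^2}+\eta^{(k+n-i-j)^2}\Big)\,x_{ik}\,y_{kj}.$$
All exponents are nonnegative. Exactly one is zero, and it occurs at $k=i\oplus j$, where $\oplus$ is addition modulo $n$. For arrays over $O$ we thus have
$$v_{ij}\equiv x_{i,\,i\oplus j}\;y_{i\oplus j,\,j}\pmod\eta. \tag{4}$$

In particular, the maps $A\mapsto A\star V$ and $B\mapsto V\star B$ act $O$-linearly on the encoded arrays. Modulo $\eta$ they permute the entries, so both are invertible over $O$.

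Given $Y=\langle y\rangle$ with $y$ over $O$, we can therefore solve $A\star V=Y$ and $V\star B=Y$. By (4), the solutions $A=\langle a\rangle$ and $B=\langle b\rangle$ satisfy
$$a_{i,\,i\oplus j}\equiv y_{ij}\equiv b_{i\oplus j,\,j}\pmod \eta .$$
A further use of (4) shows that $A\star B$ encodes an array congruent to $(y_{ij}^2)$. We have squared all $n^2$ entries separately.

It remains to connect the entries in a chain. We take $m\ge1$ copies of the construction and a new variable $t$. For $h=1,\dots,m$ we write
$$\begin{aligned}
A_h&=A_h-A_h\star V+Y_h,\\
B_h&=B_h-V\star B_h+Y_h,\\
Z_h&=A_h\star B_h,\\
Y_h&=t\,\Lambda_{-2}Z_hU+t\,U'\Lambda_{2n-2}Z_hW+t\,\eta^{2(n-1)^2}W'Z_{h-1}W+[h=1]\,tE.
\end{aligned}\tag{5}$$
Here $Z_0$ means $Z_m$, and the last term is present only for $h=1$.

These equations have a unique solution over $\mathbb C(\eta)[[t]]$. The coefficients of $t^k$ in the $Y_h$ are determined by lower coefficients of the $Z_h$. Those in $A_h$ and $B_h$ then follow from the two invertible linear maps above, and those in $Z_h$ follow by multiplication.

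Apart from the factor $t$, the first three terms for $Y_h$ act on encoded arrays as follows.

- The first moves entry $(i,j)$ to $(i,j+1)$, for $j<n-1$.
- The second moves entry $(i,n-1)$ to $(i+1,0)$, for $i<n-1$.
- The third moves entry $(n-1,n-1)$ of the preceding copy to $(0,0)$.

In each case the powers of $\eta$ exactly compensate for the change of position. By induction on $k$, all the encoded arrays have entries in $O[[t]]$.

List the entries encoded by $Y_1,\dots,Y_m$ row by row, and reduce them modulo $\eta$. This gives series $\xi_1,\dots,\xi_\nu\in\mathbb C[[t]]$, with $\nu=mn^2$, such that
$$\xi_1=t+t\,\xi_\nu^2,\qquad \xi_{g+1}=t\,\xi_g^2\quad(1\le g<\nu).$$
Put $\xi=t\xi_1$. Then $t\xi_g=\xi^{2^{g-1}}$, and so
$$\xi=t^2+\xi^r,\qquad r=2^{mn^2}.$$
This is (1) with $u=t^2$. Its group over $\mathbb C(t)$ has index at most two in $\mathrm{Sym}_r$, and therefore contains $\mathrm{Alt}_r$. We have proved the following.

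**Lemma 3.** *In the solution of (3) and (5), the entry $(Y_1)_{00}$ lies in $O[[t]]$. Its reduction modulo $\eta$ is algebraic over $\mathbb C(t)$, with a Galois group that contains $\mathrm{Alt}_r$ for $r=2^{mn^2}$.*

## 6 Degree of the cross-entropy

We now turn the equations into an automaton and a grammar. The terminals are $a,a',c,c',e_1,\dots,e_5,\#$ and an end marker $\dashv$. We associate $a,a',c,c'$ with $U,U',W,W'$, each $e_j$ with the identity matrix, and $\#$ with the zero matrix.

The PFA $M_n$ has states $0,\dots,n-1$, a sink $\bot$, and one final state. The initial state is 0.

- A terminal other than $\dashv$ leads from $i$ to $j$ if its matrix has a one at $(i,j)$. It leads to $\bot$ if row $i$ is zero, and it leads from $\bot$ to $\bot$.
- The marker $\dashv$ leads from every non-final state to the final state. Its probability is $1/8$ in state 0 and $1/4$ elsewhere.
- The nine terminals other than $\dashv$ and $e_5$ each have probability $1/16$. The remaining probability goes to $e_5$.

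The grammar $G_m$ has a nonterminal for each of the $8+4m$ unknowns in (3) and (5). When $\star$ and $E$ are expanded, each equation has at most four terms.

- The $j$-th term of an equation becomes a rule whose right-hand side is $e_j$ followed by the symbols for its matrix factors. The scalar factor is dropped.
- Each of these nonterminals also has a rule with right-hand side $\#$.
- The start symbol has the single rule $S\to Y_1\dashv$.

For example, the rules for $A_h$ are
$$A_h\to e_1A_h\ \mid\ e_2Q_0A_hQ_0VQ_0\ \mid\ e_3Q_{-2n}A_hQ_{2n}VQ_{-2n}\ \mid\ e_4Y_h\ \mid\ \# .$$
The subscripts now serve only as names, so $G_m$ does not depend on $n$. Its size is $O(m)$. The rules for any one nonterminal other than $S$ begin with distinct terminals, so $G_m$ is LL(1), and hence unambiguous.

As coordinates $z_\pi$ we take the probabilities of the rules $\pi$ that begin with some $e_j$. All sufficiently small positive $z$ lie in $\Theta$. Let $f$ be the probability that $Y_1$ derives a string leading from state 0 to state 0. Since $e_5$ is never generated,
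$$H(G_m\|M_n)=4\cdot\mathrm{EWL}-2+f. \tag{6}$$
The cross-entropy therefore has the same Galois group as $f$.

No path returns from $\bot$ or from the final state. So the blocks of the inside matrices on the states $0,\dots,n-1$ satisfy (3) and (5), with the scalar of each term replaced by the corresponding $z_\pi$. We call this the *generic system*. It has a unique solution in formal power series in $z$, since every term has a factor $z_\pi$. This solution is the sum over derivations, and its entry $(Y_1)_{00}$ converges to $f$ for small positive $z$.

The scalars of Section 5 are not probabilities, and we cannot simply substitute them in this series. We proceed by two applications of Lemma 2.

Let $f^*$ be the series obtained from $f$ by replacing $z_\pi$ with $tz_\pi$ for the rules of $Y_1,\dots,Y_m$. This substitution is an automorphism of $\mathbb C(z,t)$. Hence $f^*$ is algebraic, and
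$$\mathrm{Gal}(f^*/\mathbb C(\eta,z,t))\cong\mathrm{Gal}(f/K).$$

Let $\sigma_\pi\in\mathbb C(\eta)$ be the scalar of term $\pi$ in (3) or (5), with any factor $t$ omitted. Let $\mathcal R\subset\mathbb C(z)$ be the ring of quotients of polynomials whose denominator vanishes neither at $z=0$ nor at $z=\sigma$.

With the factors $t$ inserted, the generic system can be solved over $\mathcal R[[t]]$, in the same order as in Section 5. Each linear system that arises has a matrix over $\mathcal R$. At $z=0$ this matrix is the identity, and at $z=\sigma$ it is one of the matrices shown to be invertible in Section 5. Its determinant is thus a unit of $\mathcal R$.

By uniqueness, expanding this solution at $z=0$ gives the power series solution, so $f^*\in\mathcal R[[t]]$. Evaluating its coefficients at $z=\sigma$ gives the solution of (3) and (5). Let $y\in O[[t]]$ be the resulting value of $f^*$.

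The order of vanishing at the point $z=\sigma$ is a discrete valuation on $\mathbb C(\eta,z)$. Its ring contains $\mathcal R$, on which the residue map is evaluation at $\sigma$. Its residue field is a purely transcendental extension of $\mathbb C(\eta)$, generated by ratios of the $z_\pi-\sigma_\pi$. These extra indeterminates do not occur in $y$, and affect neither its algebraicity nor its group. By Lemma 2, $\mathrm{Gal}(f/K)$ involves $\mathrm{Gal}(y/\mathbb C(\eta,t))$.

We apply Lemma 2 again, now to the ring $O$. By Lemma 3, the latter group involves $\mathrm{Alt}_r$.

Finally, $G_m$ is unambiguous, so the cross-entropy and KL distance differ by a function with a closed form of order 1. Together with (6) and Lemma 1, this establishes our main result.

**Theorem 1.** *Let $m\ge1$, $n\ge2$ and $r=2^{mn^2}$. As a function of the rule probabilities, $H(G_m\|M_n)$ has a Galois group that involves $\mathrm{Alt}_r$, and has degree at least $r$. Neither $H(G_m\|M_n)$ nor $D(G_m\|M_n)$ has a closed form of order less than $r$.*

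The exponent in Proposition 1 is therefore optimal up to a constant factor. The single grammar $G_1$ already gives degree $2^{\Theta(n^2)}$. We draw three consequences, writing $H$ for $H(G_m\|M_n)$.

First, suppose that $H$ is a rational function, over $K$, of a non-singular solution of $q$ equations over $K$ in $q$ unknowns, each of degree at most two. Bézout's inequality gives $2^q\ge r$, that is,
$$q\ge mn^2. \tag{7}$$
This covers any substitute for the intersection grammar that has binary rules, weights rational in $z$ and non-singular inside equations. It holds even if linear systems of any size may be solved afterwards. The usual intersection, applied after binarization, has $O(mn^2)$ nonterminals.

Second, consider a computation tree with real constants, the four arithmetic operations and sign tests. If it decides $H(z)\le\theta$ for all $z\in\Theta$ and real $\theta$, its depth is at least $mn^2$. Otherwise, all its numerators and denominators have degree below $r$ in $\theta$. None of the nonzero ones then vanishes identically under the substitution $\theta=H(z)$. At a point $z$ where none vanishes, the tree gives the same answer just above and just below $H(z)$, which is a contradiction.

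Third, the bound carries over to numbers. By (2) and (6), $H$ is algebraic over $\mathbb Q(z)$, and its group over that field also involves $\mathrm{Alt}_r$. By Hilbert's irreducibility theorem, the rational points at which the minimal polynomial stays irreducible with the same group are dense (Serre, 1992, Chapter 3). At each such point of $\Theta$, the cross-entropy is an algebraic number of degree at least $r$ that cannot be expressed by radicals. This set of points may depend on $n$.

The construction extends to probabilistic tree-adjoining grammars. Take (3) and (5) for matrices of dimension $n^2$, with indices written as two digits in base $n$. The roles of $U$ and $W$ are then played by
$$I\otimes U+U\otimes W\qquad\text{and}\qquad W\otimes W .$$
After expansion, each equation has at most six terms. Each constant matrix factor has the form $T_x\otimes T_y^{\mathsf T}$ for terminals $x$ and $y$, where $T$ is restricted to the states $0,\dots,n-1$.

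We form a context-free grammar as before, now with pairs $(x,y)$ as terminals. Pairs $(e_i,e_j)$ with $i,j\le4$ mark the rules, and $(\#,\#)$ replaces $\#$. The matrix of a string $(x_1,y_1)\cdots(x_k,y_k)$ has entry 1 at $(0,0)$ exactly when
$$x_1\cdots x_k\;c'c\;y_k\cdots y_1 \tag{8}$$
leads from state 0 to state 0 in $M_n$.

To generate the strings (8), we turn each rule into an auxiliary tree. Its spine has one node for each symbol of the right-hand side, from top to bottom, followed by the foot. A node for $(x,y)$ has a left leaf $x$ and a right leaf $y$. A node for a nonterminal requires adjunction of a tree for one of its rules, chosen with the probability of that rule. No other adjunction is allowed. The initial tree has a node for $Y_1$ above $c'c$, followed by $\dashv$.

Equation (6) still holds, with $f$ the entry $(Y_1)_{00}$ of the new generic system. This entry is algebraic by Section 4, as the matrices of pairs have norm at most one. The proof of Theorem 1 applies when each expanded term is given the scalar of the term it came from.

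**Theorem 2.** *For each $m\ge1$ there is a tree-adjoining grammar of size $O(m)$, with adjunction constraints, that has the following property for all $n\ge2$. As a function of the probabilities of its auxiliary trees, its cross-entropy with $M_n$ has degree at least $2^{mn^4}$, and has no closed form of smaller order.*

In place of (7) we obtain $q\ge mn^4$. This matches the number of items in the intersection along the lines of (Lang, 1994), where a tree node is combined with up to four states.

## 7 Generalized definite automata

We now fix the automaton and let the grammar vary. A deterministic PFA over $\Gamma\cup\{\dashv\}$ is *smoothed* if its language is $\Gamma^*\dashv$. A grammar is *marked* if it has no empty rules, its only rule for $S$ has the form $S\to A\dashv$, and neither $S$ nor $\dashv$ occurs elsewhere.

Let $M$ be smoothed. For $u\in\Gamma^*$, let $\rho_u$ be the conditional distribution of the rest of the sentence, given the prefix $u$. The distinct $\rho_u$ are the non-final states of a deterministic PFA that defines the same distribution, and we may assume that $M$ is this PFA. We write $s\cdot x$ for the state reached from $s$ by $x$. In this section, the matrices $T_x$ are restricted to non-final states.

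We call $M$ *generalized definite* if, for some $k\ge1$, the first $k$ and last $k$ symbols of $u$ determine $\rho_u$ whenever $|u|\ge k$. It is equivalent to require that they determine the distribution of the next symbol. Smoothed $n$-gram models are examples.

Suppose first that $M$ is generalized definite and $G$ is marked. Over the algebraic closure of $K$, consider the algebra spanned by the $T_x$ with $x\in\Gamma^+$. The differences $T_x-T_y$ span an ideal $\mathcal I$ of it. For $|u|,|v|\ge k$ we have $T_u(T_x-T_y)T_v=0$, and hence
$$\mathcal I^{2k+1}=0 .$$
Nilpotence of this ideal is familiar from the representation theory of finite semigroups (Almeida et al., 2009).

Restrict (2) to the nonterminals other than $S$. Each $X_A$ is an affine combination of matrices $T_x$ with $x\in\Gamma^+$. So it lies in $T_a+\mathcal I$, for any fixed $a\in\Gamma$. This affine space is defined over $\mathbb Q$. If $X+\Delta$ is a conjugate of $X$ over $K$, the components of $\Delta$ therefore lie in $\mathcal I$.

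As both tuples solve (2),
$$(I-P'(X))\Delta=P(X+\Delta)-P(X)-P'(X)\Delta .$$
If the components of $\Delta$ lie in $\mathcal I^j$, those of the right-hand side lie in $\mathcal I^{2j}$. The invertible map $I-P'(X)$ sends the finite-dimensional space of tuples over $\mathcal I^{2j}$ into itself, and hence onto itself. So the components of $\Delta$ lie in $\mathcal I^{2j}$. Repeating this gives $\Delta=0$. Thus $K(X)=K$, and the cross-entropy is rational by Proposition 1.

Now suppose that $M$ is not generalized definite. We claim that there are $e\in\Gamma^+$ and $x\in\Gamma^*$ with
$$T_{ee}=T_e,\qquad T_{exe}\ne T_e. \tag{9}$$
If there were none, any nonempty $e$ and $e'$ with idempotent matrices would satisfy $T_{exe'}=T_{exe'ee'}=T_{ee'}$ for all $x$. In a finite semigroup, every sufficiently long product can be written with an idempotent factor (Pin, 1986). So $T_{uxv}$ would be independent of $x$ for all sufficiently long $u$ and $v$, contrary to our assumption.

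Put $y=exe$. By (9) there is a state $s$ with $s\cdot e=s$ and $s\cdot y\neq s$. Choose $\omega\ge1$ such that $T_y^\omega$ is idempotent. There are two cases.

- If $s\cdot y^\omega\ne s$, replace $y$ by $y^\omega$. Then $s\cdot y^j=s\cdot y$ for all $j\ge1$, and we put $\Omega=\{0,1\}$.
- Otherwise $s\cdot y^j$ has period $\omega$ in $j$, and we let $\Omega$ be the set of $\omega$-th roots of unity.

In both cases $e$ fixes every state $s\cdot y^j$. Moreover, any numerical function of $s\cdot y^j$ is a linear combination of the sequences $\zeta^j$ with $\zeta\in\Omega$, where $0^0=1$.

Let $u$ lead from the initial state to $s$. The distributions $\rho_u$ and $\rho_{uy}$ are distinct and everywhere positive, so their ratio is not constant. Hence there are $v_0,v_1\in\Gamma^*$ for which
$$g(j)=\log\frac{\rho_{uy^j}(v_0\dashv)}{\rho_{uy^j}(v_1\dashv)}=\sum_{\zeta\in\Omega}c_\zeta\,\zeta^j$$
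satisfies $g(0)\ne g(1)$. In particular, $c_\zeta\ne0$ for some $\zeta\ne1$.

For $r\ge5$, consider the marked grammar
$$S\to A\dashv,\qquad A\to uBy^jv_i\quad(0\le j<|\Omega|,\ i=0,1),\qquad B\to B^r\mid y\mid e .$$
Let the rules for $B$ have probabilities $\alpha$, $\beta$ and $1-\alpha-\beta$. Let $\kappa$ be the number of uses of $B\to y$ in a random derivation, and put $\varphi_\zeta=\mathbb E\,\zeta^\kappa$.

The cross-entropy $H$ is affine in the probabilities of the rules for $A$. Since $H$ is algebraic, $K(H)$ is closed under differentiation. It therefore contains the difference between the cross-entropies conditional on any two rules for $A$. For the rules ending in $y^jv_1$ and $y^jv_0$, this difference is
$$\mathbb E\,g(\kappa+j)=\sum_{\zeta\in\Omega}c_\zeta\,\varphi_\zeta\,\zeta^j .$$
Inverting the Vandermonde matrix shows that $\varphi_\zeta\in K(H)$ for some $\zeta\ne1$. The rules for $B$ give
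$$\varphi_\zeta=\alpha\,\varphi_\zeta^{\,r}+\gamma,\qquad\gamma=1-\alpha-(1-\zeta)\beta .$$
As $\zeta\ne1$, we may use $\gamma$ in place of $\beta$ as a generator of $K$. After adjoining $\lambda=\alpha^{1/(r-1)}$, the function $\lambda\varphi_\zeta$ satisfies (1), with the indeterminate $\lambda\gamma$ as constant term. So $\mathrm{Gal}(\varphi_\zeta/K)=\mathrm{Sym}_r$, and this group is a quotient of $\mathrm{Gal}(H/K)$. With Lemma 1, we arrive at a dichotomy.

**Theorem 3.** *Let $M$ be a smoothed deterministic PFA. If $M$ is generalized definite, then $H(G\|M)$ is a rational function of the rule probabilities for every marked grammar $G$. Otherwise, for every $r\ge5$ there is a marked grammar $G$ with three nonterminals such that $H(G\|M)$ has no closed form of order less than $r$.*

The positive half is in line with the linear methods known for prefix probabilities (Jelinek and Lafferty, 1991) and $n$-gram probabilities (Stolcke and Segal, 1994). The negative half shows that no other smoothed deterministic automaton can be treated in this way for all marked grammars. It already applies to a model whose predictions depend on whether a given word has occurred, or on the parity of its count.

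## 8 Conclusions

We have determined the worst-case algebraic degree of the cross-entropy between a PCFG with finite expected derivation lengths and a deterministic PFA, up to a constant factor in the exponent. The nonlinear equations behind the solution of Nederhof and Satta cannot be avoided in general. Among non-singular quadratic systems, their number of unknowns is optimal up to a constant factor. For smoothed deterministic automata and grammars without empty rules, a classical closed form exists for all grammars exactly when the automaton is generalized definite.

These results concern exact solutions and do not restrict numerical approximation. We have not determined whether one fixed assignment of rational rule probabilities gives degree $2^{\Omega(n^2)}$ for all $n$.

## References

J. Almeida, S. Margolis, B. Steinberg and M. Volkov. 2009. Representation theory of finite semigroups, semigroup radicals and formal language theory. *Transactions of the AMS*, 361.

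Y. Bar-Hillel, M. Perles and E. Shamir. 1964. On formal properties of simple phrase structure grammars. In *Language and Information*. Addison-Wesley.

T. L. Booth and R. A. Thompson. 1973. Applying probability measures to abstract languages. *IEEE Transactions on Computers*, C-22.

K. Etessami, A. Stewart and M. Yannakakis. 2013. Stochastic context-free grammars, regular languages, and Newton's method. In *ICALP*. arXiv:1302.6411.

K. Etessami and M. Yannakakis. 2009. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, 56.

F. Jelinek and J. D. Lafferty. 1991. Computation of the probability of initial substring generation by stochastic context-free grammars. *Computational Linguistics*, 17.

A. Khovanskii. 2014. *Topological Galois Theory*. Springer.

B. Lang. 1994. Recognition can be harder than parsing. *Computational Intelligence*, 10.

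M.-J. Nederhof and G. Satta. 2004. Kullback-Leibler distance between probabilistic context-free grammars and probabilistic finite automata. In *COLING*.

M.-J. Nederhof and G. Satta. 2008. Computing partition functions of PCFGs. *Research on Language and Computation*, 6.

L. Pierre. 1992. Rational indexes of generators of the cone of context-free languages. *Theoretical Computer Science*, 95.

J.-É. Pin. 1986. *Varieties of Formal Languages*. Plenum.

U. Primožič, L. Todorovski and M. Petković. 2022. P(Expression|Grammar): Probability of deriving an algebraic expression with a probabilistic context-free grammar. arXiv:2212.00751.

J.-P. Serre. 1979. *Local Fields*. Springer.

J.-P. Serre. 1992. *Topics in Galois Theory*. Jones and Bartlett.

A. Stolcke and J. Segal. 1994. Precise n-gram probabilities from stochastic context-free grammars. In *ACL*.

V. Strassen. 1987. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376.
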